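# On the condition number and GMRES convergence of a restricted Schwarz operator for uniform or small-overlap box partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonsymmetric one-level operator $FE^{T,b}$ proposed by Galvis for the Poisson equation. The unit cube in dimension $d\ge2$ is cut into a tensor-product grid of boxes with sides comparable to $\tau$, and every box is enlarged by the same width $\delta\le\tau/4$. We assume that the boxes are equal cubes, or that $\delta\le c_0\tau/\log^2(2/\tau)$. We prove that the energy condition number is of exact order $1/(\tau\delta)$ and that the undamped stationary iteration converges with factor $1-c\tau\delta$. We also prove that GMRES in the energy inner product needs $O((\tau\delta)^{-1/2})$ iterations, up to a logarithm. Some geometric assumption is necessary: on general decompositions the previously stated condition number bound fails by an exponential factor. The previously stated non-negativity fails even for equal cubes.

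**Keywords:** Restricted Schwarz methods, domain decomposition, GMRES, maximum principle.

## 1 Introduction

Cai and Sarkis [2] obtained the restricted additive Schwarz method (RAS) from the additive Schwarz method (AS) by keeping each local correction only on a non-overlapping subdomain. For subdomains of size $\tau$ and overlap $\delta$, one-level AS has condition number $O(1/(\tau\delta))$, so conjugate gradients gains a digit in $O((\tau\delta)^{-1/2})$ steps [15]. Restriction destroys the symmetry on which this theory rests.

We recall some of what is known about restricted methods. Frommer and Szyld [8] proved convergence of RAS for M-matrices in weighted maximum norms. Efstathiou and Gander [5] related RAS to the parallel Schwarz method, which Lions [12] had analyzed by the maximum principle. Sarkis and Dryja [13] gave bounds in one dimension. Strehlow, Ma and Scheichl [14] proved energy estimates for a two-level method with a spectral coarse space. Positive definiteness of the matrix alone does not make RAS an energy contraction [11]. See [10, 3] for recent accounts.

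The closest work is that of Galvis [9], who restricts the gradients of the local solutions instead of their values. This gives an operator $T=FE^{T,b}$, which differs from the Cai–Sarkis operator. The main theorem of [9, Section 7] asserts a bound that implies
$$\kappa(T)\le \nu\, C_EC_F\le C\big(1+1/(\tau\delta)\big).\tag{1}$$
Here $\nu$ bounds the number of neighbors of a subdomain, and $C_E,C_F$ are stable decomposition constants. Non-negativity of $T$ is also asserted. As pointed out there, a condition number bound does not imply convergence of GMRES. We know of no convergence estimate for $T$ in the literature.

In this paper we correct that theorem and extend it to a convergence theory. We first show that (1) is false for general decompositions, where $\kappa(T)$ can be exponential in the number of subdomains. We then consider quasi-uniform tensor-product partitions of $(0,1)^d$, $d\geq2$, with a common overlap $\delta\le\tau/4$. If the boxes are equal cubes, or if $\delta\le c_0\tau/\log^2(2/\tau)$, we prove
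$$\frac{c}{\tau\delta}\le\kappa(T)\le\frac{C}{\tau\delta},\qquad \|(I-T)^n\|\le \frac{C(1-c\tau\delta)^n}{(\tau\delta)^{1/2}},\qquad \frac{\|r_n\|_a}{\|r_0\|_a}\le \frac{Ce^{-cn\sqrt{\tau\delta}}}{(\tau\delta)^{3/2}} .$$
All norms are energy norms, and $r_n$ is the $n$-th GMRES residual. The last exponent has the same order as in the conjugate gradient bound for AS, although the field of values of $T$ can contain the origin. As in [9], we work at the continuous level. We count iterations and do not address discretization or the cost of applying $F$.

The main observation is that, on box partitions, $I-T$ acts on interface densities as a positive operator that does not increase mass. We construct an equilibrium density and use it as a weight. Several tools are borrowed. Dirichlet forms for an invariant measure come from the theory of nonreversible Markov chains (see e.g. [7]), and trace estimates in strips of width $\delta$ come from the small-overlap theory [4]. Faber polynomials and resolvent integrals are standard in the analysis of GMRES [1, 6].

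Section 2 contains two abstract lemmas. Section 3 recalls the method and gives the counterexamples. In Section 4 we pass to the interface and construct the weight. Sections 5 and 6 estimate the interface operator and its nonsymmetric part. The main theorem is stated and proved in Section 7.

## 2 A Hilbert space framework

Let $H$ and $X$ be complex Hilbert spaces, with inner products $a(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_a$ and $\|\cdot\|$. Real spaces are complexified, which does not change the norms of real operators. Let $\gamma,J:H\to X$ be bounded, and put
$$V=\gamma^*,\qquad T=I-VJ,\qquad M=JV,\qquad L=I-M,$$
$$[f]^2=\min_{z\in H}\big(\|z\|_a^2+\|f-\gamma z\|^2\big),\qquad f\in X.$$
We write $\kappa(T)=\|T\|\,\|T^{-1}\|$, $R_s=s(L+s)^{-1}$ and $\operatorname{Im}R=(R-R^*)/(2i)$.

**Lemma 1.** *Let $0<\varepsilon\le1$. Assume that $\|\gamma\|^2\le C/\varepsilon$, that $\|J\|+\|T\|\le C$, and that*
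$$\|f\|^2+\|g\|^2-2\operatorname{Re}\langle Mf,g\rangle\ge c[g]^2\quad\text{for all }f,g\in X.\tag{2}$$
*Then, with constants depending only on those in the assumptions,*
$$\operatorname{Re}\langle Lf,f\rangle\ge c[f]^2,\qquad \|M\|\le1-c\varepsilon,\qquad \|T^{-1}\|\le C/\varepsilon,$$
*and $\|(I-T)p(T)\|\le C\varepsilon^{-1/2}\|p(L)\|$ for every polynomial $p$.*

*Proof.* The bound on $\gamma$ alone gives
$$\varepsilon\|f\|^2\le C[f]^2.\tag{3}$$
Taking $g=f$ in (2) gives the first claim. Taking $g=Mf$ gives $\|f\|^2\ge(1+c\varepsilon)\|Mf\|^2$, which is the second. Thus $L$ is invertible, and $T^{-1}=I+VL^{-1}J$.

Since $\langle Ju,g\rangle=a(u-Tu,z)+\langle Ju,g-\gamma z\rangle$ for all $z\in H$, we have $|\langle Ju,g\rangle|\le C\|u\|_a[g]$. Hence $f=L^{-1}Ju$ satisfies $[f]\le C\|u\|_a$, and
$$\|Vf\|_a\le C\varepsilon^{-1/2}\|f\|\le C\varepsilon^{-1}\|u\|_a.$$
The last claim follows from $(I-T)p(T)=Vp(L)J$. ∎

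The next lemma shows that square-root acceleration survives if $L$ is nearly self-adjoint at the bottom of its spectrum.

**Lemma 2.** *Let $0<b\le1/4$, $\theta=1/\log(1/b)$ and $A\ge1$. Assume that*
$$\|I-L\|\le1-4b,\qquad \|\operatorname{Im}R_s\|\le A(s^{1/6}+\theta)\quad(0<s\le1).$$
*Then there are real polynomials $p_n$ of degree at most $n$, with $p_n(0)=1$, such that $\|p_n(L)\|\le Cb^{-1}e^{-cn\sqrt b}$. The constants depend only on $A$.*

*Proof.* Put $\varphi(s)=16A(s^{1/6}+\theta)$, and fix $s_0\le1/4$ with $16As_0^{1/6}\le\pi/32$. We may assume that $16A\theta\le\pi/32$ and $2b<s_0$. Otherwise $b$ is bounded below and $p_n(z)=(1-z)^n$ works.

*The resolvent.* Let $L'=L-b$, so that $\|I-L'\|\le1-3b$. Then $\|(\xi-L')^{-1}\|\le1/b$ whenever $|1-\xi|\ge1-2b$, and in particular when $|\xi|\le2b$.

Now let $\xi=se^{it}$ with $2b\le s\le s_0$ and $\varphi(s)\le|t|\le\pi/2$. The operator $R'=s(L'+s)^{-1}=\frac{s}{s-b}R_{s-b}$ satisfies $\|R'\|\le1$ and $\|\operatorname{Im}R'\|\le\varphi(s)/8$. The number $\mu=s/(\xi+s)$ satisfies $|\operatorname{Im}\mu|=\frac12\tan(|t|/2)\ge\varphi(s)/4$. Hence $\|(R'-\mu)^{-1}\|\le8/\varphi(s)$. From $R'-\mu=(\xi+s)^{-1}R'(\xi-L')$ we get $\|(\xi-L')^{-1}\|\le s^{-7/6}$.

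The spectrum of $L'$ therefore lies in the Jordan domain
$$\Omega=\{|1-\xi|<1\}\setminus\{se^{it}:s\le s_0,\ \varphi(s)\le|t|\le\pi\},$$
and $\int_{\partial\Omega}\|(\xi-L')^{-1}\|\,|d\xi|\le C/b$.

*An exterior function.* Let $\alpha=\frac12+16A\theta$ and $\zeta=\xi/(\xi-1)$. With principal branches and a small constant $k>0$, define
$$h=\zeta^\alpha+256A\,\zeta^{\alpha+1/6},\qquad \Phi(\xi)=(1-\xi/2)\,e^{kh}.$$
The function $\Phi$ is holomorphic off $[0,1]$, is continuous at $0$, and has a simple pole at infinity. We claim that $|\Phi|\le1$ on $\partial\Omega$. Note first that $|1-\xi/2|^2\le1-|\xi|^2/4$ on $\overline\Omega$.

On the curves $\xi=se^{\pm i\varphi(s)}$ we have $|\zeta|\ge s/2$ and $|\arg\zeta|=\pi-\beta$ with $0<\beta\le2\varphi(s)\le\pi/8$. Hence
$$\cos\big(\alpha(\pi-\beta)\big)\le(\beta-16\pi A\theta)_+\le32As^{1/6},\qquad \cos\big((\alpha+\tfrac16)(\pi-\beta)\big)\le\cos\tfrac{7\pi}{12}<-\tfrac14,$$
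so $\operatorname{Re}h\le0$ there. On the rest of $\partial\Omega$ we have $|\xi|\ge s_0$ and $|\zeta|\le2$. The claim follows if $k=k(A)$ is small. Since $b^\theta=e^{-1}$, we also have $\Phi(-b)\ge\exp(k(b/2)^\alpha)\ge e^{c\sqrt b}$.

*The polynomials.* Let $q_n$ be the polynomial part of $\Phi^n$ at infinity. The function $\Phi^n-q_n$ is holomorphic outside $\overline\Omega$, is continuous up to $\partial\Omega$, and vanishes at infinity. Cauchy's formula gives
$$q_n(L')=\frac1{2\pi i}\int_{\partial\Omega}\Phi(\xi)^n(\xi-L')^{-1}d\xi,\qquad |\Phi(-b)^n-q_n(-b)|\le\frac1{2\pi}\int_{\partial\Omega}\frac{|d\xi|}{|\xi+b|}\le\frac{C_1}b .$$
Thus $\|q_n(L')\|\le C/b$. Take $p_n(z)=q_n(z-b)/q_n(-b)$ if $e^{cn\sqrt b}\ge2C_1/b$, and $p_n=1$ otherwise. ∎

## 3 The restricted method for the Laplace equation

### 3.1 The operator $FE^{T,b}$

Let $H=H_0^1(D)$ and $a(u,v)=\int_D\nabla u\cdot\nabla\bar v$. Let $\{D_\ell\}$ be a partition of $D$, with overlapping subdomains $\mathcal O_\ell\supset D_\ell$. Write $a_\ell(u,v)=\int_{D_\ell}\nabla u\cdot\nabla\bar v$, and let $P_\ell$ be the $a$-orthogonal projection onto $H_0^1(\mathcal O_\ell)$.

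In [9], the space $G=\prod_\ell H_0^1(\mathcal O_\ell)$ carries the sum $b$ of the local energy products. The extension operators $E,F:G\to H$ are given by $E\{v_\ell\}=\sum v_\ell$ and $a(F\{v_\ell\},z)=\sum a_\ell(v_\ell,z)$. Thus $T=FE^{T,b}$ is defined by
$$a(Tu,v)=\sum_\ell a_\ell(P_\ell u,v),\qquad\text{so that}\qquad \|Tu\|_a^2\le\sum_\ell\|\nabla P_\ell u\|_{L^2(D_\ell)}^2.\tag{4}$$
Its $a$-adjoint is $EF^{T,b}$.

In one dimension, let $f=u'$, and let $\mathcal Pf$ equal on $D_\ell$ the mean of $f$ over $\mathcal O_\ell$. Then (4) gives $\|Tu\|_a\le\|f-\mathcal Pf\|_{L^2}$. Also $\|T\|\ge1$, because $I-T$ has finite rank.

**Example 3 (The bound (1) fails in general).** Start from an interval $C_0$ of length 3 centered at $0$. To its right place intervals $B_1,A_1,C_1,\dots,B_m,A_m,C_m$, where $|B_n|=2$, $|A_n|=1$ and $|C_n|=3$. Place their mirror images to its left. Enlarge every interval by $\delta=3$ inside the union $D$.

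Put $d_n=(25/26)^{n-1}$, $c_0=0$ and $c_n=c_{n-1}+d_n$. Let $f$ be the odd function with
$$f|_{C_n}=c_n,\qquad f|_{B_n}=c_{n-1}+\tfrac{15}{34}d_n,\qquad f|_{A_n}=c_{n-1}+\tfrac{22}{34}d_n .$$
It has mean zero, so $f=u'$ for some $u\in H$. The identities
$$2\cdot15+22+2\cdot34=8\cdot15,\qquad 2\cdot15+22+3\cdot34=7\cdot22,\qquad (2\cdot19+12)d_n=(2\cdot15+22)d_{n+1}$$
say that $\mathcal Pf=f$ on $B_n$, on $A_n$, and on $C_n$ for $0<n<m$. On $C_0$ this holds by oddness. On the two end intervals, $|f-\mathcal Pf|=\frac{50}{204}d_m$ and $|f|\ge1$. Therefore
$$\kappa(T)\ge(26/25)^m .$$
Here $\nu$ is bounded, and the usual cutoff functions give $C_E,C_F\le Cm$. So (1) would give $\kappa(T)\le Cm^2$.

**Example 4 (Small but unequal overlaps).** Cut $(0,1)$ into intervals $C_{-m},\dots,C_m$ of length $\tau$, and let $\delta\le\tau/2$. Enlarge $C_0$ by $\delta$. Enlarge every other interval by $\delta$ toward the center and by $2\delta$ away from it. Take $f$ odd about the center, with $f|_{C_n}=2-2^{1-n}$ for $n\ge0$. Again $\mathcal Pf=f$ except on the end intervals, and $\kappa(T)\ge2^{m-1}\tau/\delta$. The right side of (1) is $O(m^2\tau/\delta)$.

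**Remark 5.** By continuity, these examples also contradict the bound in [9] for the regularized operators $F_\epsilon E^{T,b}$ with small $\epsilon$. The gap is in [9, Section 5.3], which uses that intersecting two subspaces with $G$ cannot increase the maximal angle between them.

### 3.2 Box partitions

From now on $D=(0,1)^d$ with $d\ge2$. In each coordinate direction, $(0,1)$ is divided into at least two intervals with lengths in $[\tau,\Lambda\tau]$. The cells $D_\ell$ are the products of these intervals. We set
$$0<\delta\le\tau/4,\qquad \widetilde{\mathcal O}_\ell=D_\ell+(-\delta,\delta)^d,\qquad \mathcal O_\ell=\widetilde{\mathcal O}_\ell\cap D,\qquad \eta=\delta/\tau,\qquad\varepsilon=\tau\delta .$$
Constants $c,C>0$ depend only on $d$ and $\Lambda$ unless we say otherwise. The quantitative results need one of the following assumptions.

- **(U)** All cells are cubes of side $\tau$.
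- **(S)** $\delta\le c_0\tau/\log^2(2/\tau)$, where $c_0=c_0(d,\Lambda)>0$ is sufficiently small.

Even under (U), GMRES cannot be analyzed through the field of values of $T$.

**Proposition 6.** *Assume (U) and fix $\eta$. For all sufficiently small $\tau$ there is a real $u\in H$ with $a(Tu,u)<0$.*

*Proof.* In this proof constants may depend on $\eta$. Fix a real $u_0\in C_c^\infty(D)$ equal to $x_1$ on $[\frac14,\frac34]^d$. Friedrichs' inequality gives $\|P_\ell u_0\|_a\le C\tau\|\Delta u_0\|_{L^2(\mathcal O_\ell)}$, so $\|Tu_0\|_a\le C\tau$.

Let $\phi\ge0$ be a smooth function, positive at $y=(1+\eta,\frac12,\dots,\frac12)$ and supported in $B(y,\eta/2)$. Put $v=\tau\sum\phi((x-x_\ell)/\tau)$, where $x_\ell$ is the lowest corner of $D_\ell$ and the sum is over the cells in $[\frac13,\frac23]^d$. Then $\|v\|_a\le C$ and $a(v,u_0)=0$.

The $\ell$-th bump meets $\partial\mathcal O_k$ only for $k=\ell$. So the harmonic function $h_\ell=(v-P_\ell v)|_{\mathcal O_\ell}$ is zero for cells outside the sum. For cells in the sum, its boundary values are nonnegative and supported on the right face. Comparing $h_\ell$ with its mirror image by the maximum principle, and scaling, we get $\int_{D_\ell}\partial_1h_\ell=c\tau^d$ with $c>0$. Thus $a(Tv,u_0)\le-c$. For $0<t\le1$,
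$$a(T(u_0+tv),u_0+tv)\le C\tau-ct+Ct^2 .$$
Choose $t$ small and then $\tau$ small. ∎

## 4 Reduction to the interface

### 4.1 A positive operator on densities

Repeated reflection in the faces of $D$ extends the partition to a 2-periodic partition of $\mathbb R^d$. We keep the notation $D_\ell,\widetilde{\mathcal O}_\ell$ for its cells. Let $\widetilde\Gamma=\bigcup\partial D_\ell$ and $\Gamma=\widetilde\Gamma\cap D$. A tilde will always indicate that the boundary of $D$ is ignored. Sums and integrals of periodic objects are taken over one period.

For a density $\sigma\in L^2_{\rm loc}(\widetilde\Gamma)$, let $G_\ell\sigma\in H_0^1(\mathcal O_\ell)$ and $\widetilde G_\ell\sigma\in H_0^1(\widetilde{\mathcal O}_\ell)$ solve $-\Delta w=\sigma\,dS$ in the respective domains.

Let $S$ be a face of $D_\ell$. Choose coordinates with $D_\ell=(0,h)\times D'$ and $S=\{0\}\times D'$, and let $\mathcal O'$ be the cross-section of $\mathcal O_\ell$. For $w\in H^1_0(\mathcal O_\ell)$, let $\psi[w]$ be harmonic in the *half slab* $(0,\delta)\times\mathcal O'$, equal to $w$ on $\{\delta\}\times\mathcal O'$, and zero on the rest of the boundary. Define
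$$B_\ell w=\partial_1\psi[w]\quad\text{on }S.$$
Doing this on each face defines $B_\ell w$ on $\partial D_\ell$. Define $\widetilde B_\ell$ in the same way from $\widetilde{\mathcal O}_\ell$. By odd reflection, $\psi[w]$ is harmonic near $\overline S$. So these operators are compact from $H^1_0$ into the continuous functions on each closed face.

On the common face of $D_\ell$ and $D_k$ put
$$\mathcal K\sigma=\tfrac12(B_\ell G_\ell\sigma+B_kG_k\sigma),\qquad \widetilde{\mathcal K}\sigma=\tfrac12(\widetilde B_\ell\widetilde G_\ell\sigma+\widetilde B_k\widetilde G_k\sigma).$$
The first function lives on $\Gamma$ and the second on $\widetilde\Gamma$. By the maximum principle both operators preserve nonnegativity, and
$$0\le\mathcal K\sigma\le\widetilde{\mathcal K}\sigma\ \text{ on }\Gamma\qquad\text{if }\sigma\ge0.\tag{5}$$

**Lemma 7 (Flux formula).** *For $u\in H$ define $ju=\frac12(B_\ell P_\ell u+B_kP_ku)$ on the common face of $D_\ell,D_k\subset D$. Then*
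$$a(u-Tu,v)=\int_\Gamma(ju)\,\bar v\quad(v\in H),\qquad \|ju\|_{L^2(\Gamma)}^2\le C\delta^{-1}\|u\|_a^2 .$$

*Proof.* The function $h_\ell=u-P_\ell u$ is harmonic in $\mathcal O_\ell$ and vanishes on $\partial\mathcal O_\ell\cap\partial D$. By odd reflection it is harmonic in $\widetilde{\mathcal O}_\ell$. The mean value inequality on balls of radius $\delta$ gives
$$\|\nabla h_\ell\|^2_{L^2(\partial D_\ell)}\le C\delta^{-1}\|\nabla u\|^2_{L^2(\mathcal O_\ell)}.$$
Apply Green's formula to $a(u-Tu,v)=\sum a_\ell(h_\ell,v)$. On a face in $\{x_1=0\}$, with $D_\ell$ on the left and $D_k$ on the right, the resulting density is $\partial_1y$, where $y=h_\ell-h_k=P_ku-P_\ell u$.

The function $y$ is harmonic in $\mathcal O_\ell\cap\mathcal O_k=(-\delta,\delta)\times\mathcal O'$. The difference $y(x_1,x')-y(-x_1,x')$ vanishes for $x_1=0$ and for $x'\in\partial\mathcal O'$. For $x_1=\delta$ it equals $P_ku(\delta,x')+P_\ell u(-\delta,x')$. Hence $2\partial_1y=B_kP_ku+B_\ell P_\ell u$ on the face. ∎

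Take for $u$ the solution of $-\Delta u=\sigma\,dS$ in $H$, so that $P_\ell u=G_\ell\sigma$. This gives the first of the identities
$$\int_\Gamma(\sigma-\mathcal K\sigma)\bar v=\sum_{D_\ell\subset D}a_\ell(G_\ell\sigma,v),\qquad \int_{\widetilde\Gamma}(\sigma-\widetilde{\mathcal K}\sigma)\bar v=\sum_\ell a_\ell(\widetilde G_\ell\sigma,v).\tag{6}$$
In the first, $v\in H$. In the second, $\sigma$ and $v\in H^1_{\rm loc}$ are periodic. To prove the second, apply the first in a large box made of cells, with $v$ supported far from its boundary, and then use a periodic partition of unity. This works for any periodic grid with sides in $[\tau,\Lambda\tau]$. The choice $v=1$ shows that $\widetilde{\mathcal K}$ conserves mass.

Let $D_\ell^\circ$ be the box obtained by moving each face of $D_\ell$ inward by $\delta$. Let $x\mapsto x^\circ$ be the coordinatewise increasing affine map of $\overline{D_\ell}$ onto $\overline{D_\ell^\circ}$.

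**Lemma 8.** *Let $0\le w\in H_0^1(\widetilde{\mathcal O}_\ell)$, and let $x,y$ lie on the same face of $D_\ell$.*

1. *If $|x-y|\le\delta$, then $\widetilde B_\ell w(x)\le C\widetilde B_\ell w(y)$.*
2. *If $w$ is harmonic in $D_\ell$, then $\widetilde B_\ell w(x)\ge c\delta^{-1}w(x^\circ)$.*

*Proof.* Let $n$ be the inward normal and $\psi=\psi[w]\ge0$. The half ball of radius $\delta$ about $x$ lies in the half slab. Poisson's formula for the odd extension of $\psi$ shows that $\widetilde B_\ell w(x)$ is comparable to $\delta^{-1}\psi(x+\delta n/2)$. Harnack's inequality gives the first claim.

The point $x^\circ$ lies on the side of the half slab where $\psi=w$. Moreover $B(x^\circ,\delta)\subset D_\ell$ and $|x-x^\circ|\le\sqrt d\,\delta$. In the second case $w\ge cw(x^\circ)$ on $B(x^\circ,\delta/2)$, so $\psi(x^\circ-\delta n/4)\ge cw(x^\circ)$. A Harnack chain of bounded length joins this point to $x+\delta n/2$. ∎

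Positivity already gives a qualitative result, which needs neither (U) nor (S).

**Corollary 9.** *For every box partition of Section 3.2, the spectral radius of $I-T$ is less than one.*

*Proof.* By Lemma 7, $I-T$ is compact and its nonzero eigenvalues are eigenvalues of $\mathcal K$. Suppose that $\mathcal K\sigma=\lambda\sigma$ with $|\lambda|\ge1$. Extend $\sigma$ by zero to one period of $\widetilde\Gamma$. By (5), $|\sigma|\le\widetilde{\mathcal K}|\sigma|$, and conservation of mass forces equality. If $\sigma\not\equiv0$ on a face of $D_\ell$, then $\widetilde G_\ell|\sigma|>0$, and Lemma 8 gives $|\sigma|>0$ on every face of $D_\ell$. This spreads to $\partial D$, where $\sigma=0$. Hence $\sigma=0$. ∎

### 4.2 The equilibrium density

Repeated reflection of a single cell $D_\ell$ generates a grid whose skeleton agrees with $\widetilde\Gamma$ inside $\widetilde{\mathcal O}_\ell$. We call a density on that skeleton *even* if it is invariant under these reflections. An even density is determined by its values on $\partial D_\ell$.

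**Lemma 10.** *Each cell has an even density $\rho_\ell$, invariant under the symmetries of the cell, such that $e_\ell=\widetilde G_\ell\rho_\ell$ satisfies*
$$e_\ell=1\text{ on }\overline{D_\ell},\qquad \widetilde B_\ell e_\ell=\rho_\ell\text{ on }\partial D_\ell,\qquad c\le\delta\rho_\ell\le C,\qquad0\le e_\ell\le C .$$

*Proof.* On even densities consider $\mathcal A=\widetilde B_\ell\widetilde G_\ell$. It is a compact operator on $L^2(\partial D_\ell)$ that preserves nonnegativity. Applying (6) on the grid generated by $D_\ell$, with even $\sigma$ and $v$, we get
$$\int_{\partial D_\ell}(\sigma-\mathcal A\sigma)\bar v=2a_\ell(\widetilde G_\ell\sigma,v)\qquad(v\in H^1(D_\ell)).$$
Thus $\mathcal A^*1=1$, and the Fredholm alternative gives a fixed point $\sigma\ne0$ of $\mathcal A$. We have $|\sigma|\le\mathcal A|\sigma|$ with equal integrals, so $|\sigma|$ is also a fixed point. Its average $\rho_\ell$ over the symmetries of the cell is another one. The choice $v=\widetilde G_\ell\rho_\ell$ shows that this positive function is constant on $D_\ell$. We normalize the constant to one. Since $\rho_\ell=\mathcal A\rho_\ell$ is bounded, $e_\ell$ is continuous.

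Lemma 8(2) gives $\rho_\ell\ge c/\delta$. For $x\in\partial D_\ell$ and $|x-y|\le\delta/2$, comparison with the ball $B(x,\delta)$ shows that the Green function of $\widetilde{\mathcal O}_\ell$ is at least $c\delta^{2-d}$. Lemma 8(1) then gives $1=e_\ell(x)\ge c\delta\rho_\ell(x)$.

Finally, consider the density $C/\delta$ on two opposite face hyperplanes. Its one-dimensional Dirichlet potential on $(-\delta,h+\delta)$ is at most $C$. The sum of these $d$ potentials dominates $e_\ell$. ∎

We use the same density for cells that are translates of each other. Define the periodic weight
$$\rho=\tfrac12(\rho_\ell+\rho_k)\quad\text{on the common face of }D_\ell\text{ and }D_k.$$
Then $c\le\delta\rho\le C$.

**Lemma 11 (Locality).** *On $\widetilde\Gamma\cap\widetilde{\mathcal O}_\ell$ we have $|\rho-\rho_\ell|\le\omega\rho_\ell$, where $\omega\le Ce^{-c/\sqrt\eta}$. Under (U) we can take $\omega=0$, and $\rho$ is invariant under all symmetries of the grid.*

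*Proof.* Under (U) all the $\rho_\ell$ are the same function, which gives the last statement.

In general, two cells whose enlargements contain a given point are joined by at most $d$ steps across faces, through cells with the same property. So it suffices to compare $\rho_\ell$ and $\rho_k$ on $\widetilde{\mathcal O}_\ell\cap\widetilde{\mathcal O}_k$ for cells with a common face, say in $\{x_1=0\}$. Both densities are even in $x_1$. After reflecting one cell we may assume that the cells are $(0,h)\times D'$ and $(0,h')\times D'$. The two geometries then coincide in $\{x_1<\tau\}$.

For $\delta\le t<\tau$, let $m(t)\le C$ be the supremum of $|\rho_\ell-\rho_k|/\rho_\ell$ on the part of the skeleton in $\widetilde{\mathcal O}_\ell\cap\{x_1\le t\}$. By evenness it suffices to take the supremum over points of $\partial D_\ell$. We must bound $m(\delta)$.

We use a standard decay estimate. Let $W$ be a half slab or the collar $W_0=\widetilde{\mathcal O}_\ell\setminus\overline{D_\ell}$. Suppose that $y\le C$ is subharmonic in $W\cap\{x_1<t\}$ and that $y\le0$ on $\partial W\cap\{x_1<t\}$. Then $y\le Ce^{-cR}$ where $x_1\le t-R\delta$. Indeed, $y_+$ extended by zero is subharmonic in $\{x_1<t\}$, and a fixed fraction of each ball of radius $2\delta$ centered in $W$ lies outside $W$. Iterating the mean value inequality proves the estimate.

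Let $g\in H_0^1(W_0)$ solve $-\Delta g=\rho_\ell\,dS$ in $W_0$, and extend it by zero. Then $e_\ell-g$ is nonnegative and equals one on $D_\ell$. By Lemma 8(2),
$$\widetilde B_\ell g\le\rho_\ell-c/\delta\le(1-c)\rho_\ell .$$

Let $R=\eta^{-1/2}$, let $t\ge\delta$ satisfy $t+2R\delta<\tau$, and write $m^+=m(t+2R\delta)$. The functions $\pm(e_\ell-e_k)-m^+g$ are subharmonic in $W_0\cap\{x_1<t+2R\delta\}$. The decay estimate gives
$$|e_\ell-e_k|\le m^+g+Ce^{-cR}\qquad\text{where }x_1\le t+R\delta .$$
Now let $x\in\partial D_\ell$ with $x_1\le t$. In the half slab of its face, consider the harmonic functions $\pm(\psi[e_\ell]-\psi[e_k])-m^+\psi[g]$. Their boundary values are at most $Ce^{-cR}$ where $x_1<t+R\delta$. Subtracting this constant and using the decay estimate again, we see that they are at most $Ce^{-cR}$ on the half ball of radius $\delta$ about $x$. They vanish on its flat part, so their inward normal derivatives at $x$ are at most $Ce^{-cR}/\delta$. Thus
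$$|\rho_\ell-\rho_k|(x)\le m^+\widetilde B_\ell g(x)+Ce^{-cR}/\delta,$$
and therefore $m(t)\le(1-c)\,m(t+2R\delta)+Ce^{-cR}$. Iterating $\lfloor R/4\rfloor$ times from $t=\delta$ gives $m(\delta)\le Ce^{-cR}$. ∎

We have $\varepsilon=\eta\tau^2$. Under (S) with small $c_0$, we have $e^{-c/(2\sqrt\eta)}\le\tau^2$, and $\eta^{-1}e^{-c/(2\sqrt\eta)}$ is small. So under either assumption,
$$\omega/\varepsilon\ \text{ is smaller than any prescribed constant, provided }c_0\text{ is small enough.}\tag{7}$$

## 5 Estimates in the weighted inner product

From now on we assume (U) or (S). Let $X=L^2(\Gamma,\rho\,dS)$, let $\gamma$ be the trace, and put $Ju=\rho^{-1}ju$. We usually omit $\gamma$ from the notation. By Lemma 7 we are in the setting of Section 2, with
$$T=I-VJ,\qquad Mf=\rho^{-1}\mathcal K(\rho f),\qquad\|J\|\le C.$$
The interface consists of at most $d/\tau$ hyperplane sections, and on each of them $\|z\|_{L^2}\le\|z\|_a$. Hence $\|\gamma\|^2\le C/\varepsilon$, and (3) holds.

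We also use the space $\widetilde X$ of 2-periodic functions on $\widetilde\Gamma$, with the same weight. On it we define $\widetilde Mf=\rho^{-1}\widetilde{\mathcal K}(\rho f)$, $\widetilde L=I-\widetilde M$ and
$$[f]_\sim^2=\min_{z\text{ periodic}}\big(\|\nabla z\|_{L^2}^2+\|f-z\|^2\big).$$

**Lemma 12 (Coercivity).** *Inequality (2) holds. Under (U) it also holds on $\widetilde X$, with $\widetilde M$ and $[\cdot]_\sim$.*

*Proof.* By density we may take $f$ and $g$ bounded. Elements of $X$ are extended by zero to one period. For fixed $x$, the values $\mathcal K\sigma(x)$ and $\widetilde{\mathcal K}\sigma(x)$ are bounded functionals of $\sigma\in L^2$. So by (5) there are measures $0\le\mu\le\widetilde\mu$ with
$$\langle Mf,g\rangle=\iint f(y)\overline{g(x)}\,d\mu,\qquad\langle\widetilde Mf,g\rangle=\iint f(y)\overline{g(x)}\,d\widetilde\mu .$$
By conservation of mass, the $y$-marginal of $\widetilde\mu$ is $\rho$. By Lemmas 10 and 11, its $x$-marginal is $\widetilde{\mathcal K}\rho\le(1+\omega)\rho$. Put $\mathcal D=\iint|f(y)-g(x)|^2d\widetilde\mu$. Then
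$$\begin{aligned}\|f\|^2+(1+\omega)\|g\|^2-2\operatorname{Re}\langle Mf,g\rangle&\ge\iint|f(y)-g(x)|^2d\mu+\iint\big(|f(y)|^2+|g(x)|^2\big)\,d(\widetilde\mu-\mu)\\&\ge\tfrac12\mathcal D ,\end{aligned}$$
and the same holds for $\widetilde M$. In view of (3) and (7), it suffices to show that $\mathcal D\ge c[g]^2$ for $g\in X$ and $\mathcal D\ge c[g]_\sim^2$ for $g\in\widetilde X$.

*Step 1: a piecewise $H^1$ approximation of $g$.* On $D_\ell$ put $w=\widetilde G_\ell(\rho_\ell f)$ and $q=\widetilde G_\ell(\rho_\ell|f|^2)-|w|^2$. Since $e_\ell=1$ there, for every constant $t$ we have
$$\widetilde G_\ell(\rho_\ell|f-t|^2)=q+|w-t|^2\quad\text{in }D_\ell .$$
In particular $q\ge0$, and $-\Delta q=2|\nabla w|^2$. Apply Lemma 8(2) at $x$ with $t=g(x)$, and use $\rho\ge c\rho_\ell$. This gives
$$\mathcal D\ge\frac c\delta\sum_\ell\int_{\partial D_\ell}\big(q(x^\circ)+|w(x^\circ)-g(x)|^2\big)\,dS_x .$$

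Let $\mathcal G$ be the Green function of $D_\ell$. Then $q(x)\ge2\int_{D_\ell}\mathcal G(x,y)|\nabla w(y)|^2dy$. Comparison with $B(y,\delta)$ gives $\int_{\partial D_\ell^\circ}\mathcal G(x,y)\,dS_x\ge c\delta$ for $y\in\partial D_\ell^\circ$. By the minimum principle this holds for all $y\in D_\ell^\circ$. Hence $\int_{\partial D^\circ_\ell}q\ge c\delta\int_{D_\ell^\circ}|\nabla w|^2$. The functions $z_\ell(x)=w(x^\circ)$ therefore satisfy
$$Z^2:=\sum_\ell\Big(\|\nabla z_\ell\|_{L^2(D_\ell)}^2+\delta^{-1}\|z_\ell-g\|_{L^2(\partial D_\ell)}^2\Big)\le C\mathcal D .$$

*Step 2: removing the jumps.* Let $z=z_\ell$ on $D_\ell$. Its jumps have squared $L^2$ norm at most $2\delta Z^2$. Integration along coordinate lines gives $\|z(\cdot+h)-z\|_{L^2}\le C\delta Z$ for $|h|\le\delta$. The mollification $z^\delta$ at scale $\delta$ thus satisfies
$$\|\nabla z^\delta\|_{L^2}+\delta^{-1}\|z^\delta-z\|_{L^2}\le CZ .\tag{8}$$
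Apply the trace inequality
$$\|v\|^2_{L^2(\partial D_\ell)}\le C\big(\delta^{-1}\|v\|_{L^2(D_\ell)}^2+\delta\|\nabla v\|_{L^2(D_\ell)}^2\big)$$
to $z^\delta-z_\ell$. We get $\|z^\delta-g\|\le CZ$, and so $[g]_\sim\le CZ$.

If $g\in X$, first replace $z_\ell$ by zero on the cells outside $D$. This does not increase $Z$. Then $z^\delta$ vanishes at distance more than $\delta$ from $D$. By Friedrichs' inequality, its $L^2$ norm within distance $\delta$ of $\partial D$ is at most $C\delta Z$. So (8) still holds after $z^\delta$ is multiplied by $\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus D)/\delta\}$. The product lies in $H$, and we conclude that $[g]\le CZ$. ∎

**Lemma 13 (Boundedness).** *For $f\in X$ put $w_\ell=G_\ell(\rho f)$. Then*
$$\sum_{D_\ell\subset D}\Big(\|\nabla w_\ell\|_{L^2(D_\ell)}^2+\delta^{-1}\|w_\ell-f\|^2_{L^2(\partial D_\ell\cap\Gamma)}\Big)\le C[f]^2,\tag{9}$$
*and $|\langle Lf,g\rangle|\le C[f][g]$ for all $g\in X$. Under (U) we also have $|\langle\widetilde Lf,g\rangle|\le C[f]_\sim[g]_\sim$ on $\widetilde X$.*

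*Proof.* For $\phi\in H_0^1(\widetilde{\mathcal O}_\ell)$ we have
$$\|\phi\|^2_{L^2(\widetilde\Gamma)}\le C\delta\|\nabla\phi\|_{L^2}^2,\qquad\|\phi\nabla e_\ell\|_{L^2}\le C\|\nabla\phi\|_{L^2}.\tag{10}$$
The first inequality holds because every hyperplane of $\widetilde\Gamma$ that meets $\widetilde{\mathcal O}_\ell$ is at distance $\delta$ from one of its faces. For the second, take $\phi$ smooth and test $-\Delta e_\ell\ge0$ with $(\|e_\ell\|_\infty-e_\ell)|\phi|^2$. This gives $\int|\phi|^2|\nabla e_\ell|^2\le2\|e_\ell\|_\infty\int|\phi||\nabla e_\ell||\nabla\phi|$.

Let $z\in C_c^\infty(D)$ and $r_\ell=w_\ell-ze_\ell\in H_0^1(\mathcal O_\ell)$. For $\phi\in H_0^1(\mathcal O_\ell)$,
$$a(r_\ell,\phi)=\int_\Gamma\big((\rho-\rho_\ell)f+\rho_\ell(f-z)\big)\bar\phi+\int\bar\phi\,\nabla e_\ell\cdot\nabla z-\int e_\ell\nabla z\cdot\nabla\bar\phi .$$
Taking $\phi=r_\ell$ and using (10), we obtain
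$$\sum_\ell\big(\|r_\ell\|_a^2+\delta^{-1}\|r_\ell\|_{L^2(\Gamma)}^2\big)\le C\big(\omega^2\|f\|^2+\|f-z\|^2+\|z\|_a^2\big).$$
On $\overline{D_\ell}$ we have $w_\ell=z+r_\ell$. Taking the infimum over $z$ and using (3) and (7) proves (9).

By (6), $\langle Lf,g\rangle=\sum a_\ell(w_\ell,z)+\langle Lf,g-z\rangle$ for every $z\in H$. Hence $|\langle Lf,g\rangle|\le C([f]+\|Lf\|)[g]$. By (2), $M$ is a contraction, so
$$\|Lf\|^2\le2\operatorname{Re}\langle Lf,f\rangle\le C([f]+\|Lf\|)[f].$$
Thus $\|Lf\|\le C[f]$, and the bound follows. The periodic case is identical, with smooth periodic $z$ and $\omega=0$. ∎

## 6 Estimates of the nonsymmetric part

We now verify the second assumption of Lemma 2. Coercivity implies that, for $\|g\|=1$, the function $f=R_sg$ satisfies
$$\|f\|\le1,\qquad\|Lf\|\le2s,\qquad[f]\le Cs^{1/2}.\tag{11}$$
The same holds for $L^*$, and under (U) for $\widetilde L$.

### 6.1 Comparison with a self-adjoint interface problem

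**Lemma 14.** *Let $v\in H$ solve $-\Delta v=\sigma\,dS$ with $\sigma\in L^2(\Gamma)$. Then the weak outward normal derivative $\partial_nv$ of $v|_{D_\ell}$ lies in $L^2(\partial D_\ell)$, and*
$$\sum_{D_\ell\subset D}\|\partial_nv\|^2_{L^2(\partial D_\ell)}\le C\big(\|\sigma\|_{L^2(\Gamma)}^2+\tau^{-1}\|v\|_a^2\big).$$

*Proof.* Extend $v$ and $\sigma$ by odd reflection. Let $D_\ell^*$ be $D_\ell$ enlarged by $\tau/2$. It meets only the $2d$ hyperplanes of $\widetilde\Gamma$ that contain faces of $D_\ell$. Take one of them, say $\{x_1=0\}$. Let $\sigma_1$ be the restriction of $\sigma$ to its intersection with $D_\ell^*$, and let $v_1$ be the Newtonian potential of $\sigma_1$.

The kernel of $\nabla v_1$ is bounded by $C|x-y|^{1-d}$. By Young's inequality, the $L^2$ norm of $\nabla v_1$ on $D_\ell^*\cap\{x_1=t\}$ is at most $C\log(C\tau/|t|)\|\sigma_1\|_{L^2}$. This gives $\|\nabla v_1\|_{L^2(D_\ell^*)}^2\le C\tau\|\sigma_1\|_{L^2}^2$, and it bounds $\partial_nv_1$ on the opposite face. On the face in $\{x_1=0\}$ we have $\partial_nv_1=\sigma_1/2$.

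On a perpendicular face, say in $\{x_2=0\}$, the integral of the kernel over the $d-2$ common variables is at most $C/(|x_1|+|y_2|)$. Young's and Hilbert's inequalities then bound $\partial_nv_1$ there. Altogether $\|\partial_nv_1\|_{L^2(\partial D_\ell)}\le C\|\sigma_1\|_{L^2}$. Green's formula for $v_1$ holds for smooth compactly supported $\sigma_1$, and by these bounds it holds in general.

The difference $y$ between $v$ and the sum of the $2d$ potentials is harmonic in $D_\ell^*$. So $\|\nabla y\|^2_{L^2(\partial D_\ell)}\le C\tau^{-1}\|\nabla y\|^2_{L^2(D_\ell^*)}$. Summing over $\ell$ finishes the proof. ∎

**Lemma 15.** *For $s>0$ we have $\|\operatorname{Im}R_s\|\le C(s^{1/2}+\eta^{1/2})$.*

*Proof.* For $g\in X$, let $v\in H$ solve
$$a(v,\phi)+s\langle v,\phi\rangle=s\langle g,\phi\rangle\quad\text{for all }\phi\in H.$$
The map $Q_sg=\gamma v$ is self-adjoint on $X$. If $\|g\|=1$, then $\|\gamma v\|\le1$ and $\|v\|_a^2\le s$. Moreover $-\Delta v=\sigma\,dS$ with $\sigma=s\rho(g-v)$, so $\|\sigma\|_{L^2(\Gamma)}\le Cs\delta^{-1/2}$.

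Let $\|g'\|=1$, $f=(L+s)^{-1}g'$ and $w_\ell=G_\ell(\rho f)$. On each interior face the two outward normal derivatives of $v$ add up to $\sigma$. By (6) and Green's formula,
$$\langle(Q_s-R_s)g',g\rangle=\langle Lf,v\rangle-\int_\Gamma f\bar\sigma=\sum_\ell\int_{\partial D_\ell\cap\Gamma}(w_\ell-f)\,\overline{\partial_nv}.$$
By (9), (11) and Lemma 14, the modulus of this is at most
$$C\delta^{1/2}s^{-1/2}\big(s\delta^{-1/2}+\tau^{-1/2}s^{1/2}\big)=C(s^{1/2}+\eta^{1/2}).\qquad∎$$

### 6.2 Low frequencies for equal cubes

Lemma 15 is enough under (S). Under (U) the ratio $\eta$ need not be small, and we use the symmetries of the grid.

**Lemma 16.** *Under (U), for $s>0$ we have $\|\operatorname{Im}R_s\|\le C(s/\eta)^{1/4}$.*

*Proof.* Since $\|R_s\|\le1$, we may assume that $s\le\eta$.

*Step 1: the periodic operator.* The translations by $\tau\mathbb Z^d$ are unitary on $\widetilde X$ and commute with $\widetilde L$. So $\widetilde X$ is the orthogonal sum of their joint eigenspaces (the Bloch spaces), and each of these reduces $\widetilde L$. Fix a cell $D_0$ with center $x_0$, and put $\mathcal Jf(x)=\overline{f(2x_0-x)}$. This antiunitary involution commutes with $\widetilde L$ and preserves each Bloch space.

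Let $g$ be a unit vector in a Bloch space, and let $f=\widetilde R_sg$, where $\widetilde R_s=s(\widetilde L+s)^{-1}$. After multiplying $g$ by a phase, we may assume that the mean of $f$ on $\partial D_0$ is real. Write $f=f_1+if_2$ with $f_1=(f+\mathcal Jf)/2$ and $f_2=(f-\mathcal Jf)/(2i)$. Both functions are fixed by $\mathcal J$, so the four numbers $\langle\widetilde Lf_i,f_j\rangle$ are real. By (11), $\|f_i\|\le1$ and $\|\widetilde Lf_i\|\le2s$. In particular $[f_1]_\sim\le Cs^{1/2}$.

The function $f_2$ has mean zero on $\partial D_0$, and hence on every $\partial D_\ell$. For any $z$, the trace and Poincaré inequalities give
$$\|f_2\|_{L^2(\partial D_\ell)}\le\|f_2-z\|_{L^2(\partial D_\ell)}+C\tau^{1/2}\|\nabla z\|_{L^2(D_\ell)}.$$
So $\|f_2\|\le C\eta^{-1/2}[f_2]_\sim$. Coercivity gives $[f_2]_\sim^2\le Cs\|f_2\|$, and thus $[f_2]_\sim\le Cs\eta^{-1/2}$. By Lemma 13,
$$|\operatorname{Im}\langle\widetilde R_sg,g\rangle|=s^{-1}\big|\langle\widetilde Lf_2,f_1\rangle-\langle\widetilde Lf_1,f_2\rangle\big|\le C(s/\eta)^{1/2}.$$
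Hence $\|\operatorname{Im}\widetilde R_s\|\le C(s/\eta)^{1/2}$.

*Step 2: odd functions.* Odd extension in every coordinate identifies $X$ with a reducing subspace of $\widetilde L$. It multiplies norms by $2^{d/2}$. For odd $f$, the unique minimizer $z$ in $[f]_\sim$ is odd, so it vanishes on $\partial D$ and $[f]_\sim=2^{d/2}[f]$.

Let $L^o$ be the operator induced on $X$, and let $R_s^o=s(L^o+s)^{-1}$. Then $L^o$ is coercive and bounded with respect to $[\cdot]$, and $\|\operatorname{Im}R_s^o\|\le C(s/\eta)^{1/2}$. By (6), $L^of=Lf$ whenever $f$ vanishes within distance $2\tau$ of $\partial D$. With $\chi=\min\{1,(3-\operatorname{dist}(x,\partial D)/\tau)_+\}$ we therefore have
$$|\langle(L^o-L)f,v\rangle|=|\langle(L^o-L)(\chi f),v\rangle|\le C[\chi f][v].\tag{12}$$

*Step 3: the energy near the boundary.* Let $f=R_s^og$ with $\|g\|=1$, extended oddly, and let $z$ be its minimizer. Fix a direction $j$. Let $N_i(f)^2$ be the contribution of the slab $\{i\tau\le x_j<(i+1)\tau\}$ to $\|\nabla z\|_{L^2}^2+\|f-z\|^2$. Let $\mathsf d$ be the forward difference of step $\tau$ in direction $j$.

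The minimizer is linear in $f$ and commutes with grid translations. So $|N_{i+1}(f)-N_i(f)|\le N_i(\mathsf df)$. There are $2/\tau$ slabs in a period, and hence
$$\max_iN_i(f)^2\le\tfrac\tau2[f]_\sim^2+2[f]_\sim[\mathsf df]_\sim .$$

For periodic $y\in H^1_{\rm loc}$, the trace inequality on cells gives $\|\mathsf d^*y\|^2_{L^2(\widetilde\Gamma)}\le C\tau\|\nabla y\|_{L^2}^2$. Thus $\|\mathsf d^*v\|\le C\eta^{-1/2}[v]_\sim$ for all $v\in\widetilde X$. It follows that
$$[\mathsf df]_\sim^2\le C|\langle\widetilde Lf,\mathsf d^*\mathsf df\rangle|\le Cs\eta^{-1/2}[\mathsf df]_\sim .$$
By (3) we also have $[f]^2\le Cs\|f\|\le Cs\varepsilon^{-1/2}[f]$, that is, $\tau[f]\le Cs\eta^{-1/2}$. Together with $[f]\le Cs^{1/2}$, these bounds give $\max_iN_i(f)^2\le Cs^{3/2}\eta^{-1/2}$.

The set where $\chi\neq0$ in $D$ is covered by $6d$ slabs. Use $\chi z$ as a competitor in $[\chi f]$, and apply Friedrichs' inequality to $z$ within distance $3\tau$ of $\partial D$. We obtain $[\chi f]\le Cs^{3/4}\eta^{-1/4}$.

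*Step 4.* Let $\|g'\|=1$ and $v=(L^*+s)^{-1}g'$, so that $[v]\le Cs^{-1/2}$. By the resolvent identity and (12),
$$|\langle(R_s-R_s^o)g,g'\rangle|=|\langle(L^o-L)f,v\rangle|\le C(s/\eta)^{1/4}.$$
Combining this with the bound on $\operatorname{Im}R_s^o$ proves the lemma. ∎

## 7 Condition number and convergence estimates

We collect what has been proved under (U) or (S).

- Each point lies in at most $2^d$ overlapping subdomains, so (4) gives $\|T\|\le2^{d/2}$. Also $Tu=u$ for $u\in H_0^1(D_\ell^\circ)$, so $\|T\|\ge1$.
- By Section 5, $\|\gamma\|^2\le C/\varepsilon$, $\|J\|\le C$, and (2) holds. So Lemma 1 applies.
- Under (U), use Lemma 15 if $\eta\le s^{1/3}$ and Lemma 16 otherwise. This gives $\|\operatorname{Im}R_s\|\le Cs^{1/6}$ for $s\le1$.
- Under (S), $\eta^{1/2}\log(1/\varepsilon)=\eta^{1/2}(\log(1/\eta)+2\log(1/\tau))\le C$. So Lemma 15 gives $\|\operatorname{Im}R_s\|\le C(s^{1/6}+1/\log(1/\varepsilon))$ for $s\le1$.

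**Theorem 17.** *Let $d\ge2$. Let $(0,1)^d$ be divided as in Section 3.2 into a tensor-product grid of boxes with sides in $[\tau,\Lambda\tau]$, each enlarged by the same width $0<\delta\le\tau/4$. Assume (U) or (S), and let $T=FE^{T,b}$. There are constants $c,C>0$, depending only on $d$ and $\Lambda$, such that the following hold in the energy norm.*

1. *The operator $T$ is invertible, and*
$$\frac c{\tau\delta}\le\kappa(T)\le\frac C{\tau\delta}.$$
2. *For all $n\ge0$,*
$$\|(I-T)^n\|\le C(\tau\delta)^{-1/2}(1-c\tau\delta)^n .$$
3. *For every right-hand side and initial guess, the residuals of unrestarted GMRES for $T$ in the inner product $a$ satisfy*
$$\|r_n\|_a\le C(\tau\delta)^{-3/2}\exp\big(-cn\sqrt{\tau\delta}\big)\,\|r_0\|_a .$$
*In particular, a relative residual $\mathrm{tol}\in(0,1)$ is reached within $C(\tau\delta)^{-1/2}\log\big(1/(\tau\delta\,\mathrm{tol})\big)$ iterations.*

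*The same statements hold for $EF^{T,b}$.*

*Proof.* Lemma 1 gives the upper bound in part 1. With $p(z)=(1-z)^{n-1}$ it also gives part 2.

By the estimates listed above, Lemma 2 applies with $b=c\varepsilon$. For $n\ge1$, the polynomial $(1-z)p_{n-1}(z)$ is real, has degree at most $n$, and equals one at $0$. The minimal residual property and Lemma 1 give
$$\|r_n\|_a\le\|(I-T)p_{n-1}(T)\|\,\|r_0\|_a\le C\varepsilon^{-3/2}e^{-cn\sqrt\varepsilon}\|r_0\|_a .$$
This is part 3.

For the lower bound in part 1, let $\phi=\prod_j\sin(\pi x_j)$, $g=\gamma\phi$ and $f=L^{-1}g$. Since the grid is quasi-uniform and $c\le\delta\rho\le C$, we have $c/\varepsilon\le\|g\|^2\le C/\varepsilon$. Also $[g]\le\|\phi\|_a\le C$. Lemma 13 gives $\|g\|^2=\langle Lf,g\rangle\le C[f]$, so $[f]\ge c/\varepsilon$. For $u=Vf$ we then have
$$C\|u\|_a\ge\operatorname{Re}a(u,\phi)=\operatorname{Re}\langle f,Lf\rangle\ge c\varepsilon^{-2},\qquad\|Tu\|_a=\|Vg\|_a\le C\varepsilon^{-1}.$$
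Hence $\|T^{-1}\|\ge c/\varepsilon$. Since $\|T\|\ge1$, part 1 follows.

Finally, $EF^{T,b}$ is the $a$-adjoint of $T$. The two inverses have the same norm, and so does any real polynomial in the two operators. ∎

**Remark 18.** Part 1 shows that the order of (1) cannot be lowered on these partitions. Example 4 shows that, at least in one dimension, comparable overlap widths cannot replace equal ones. For unequal boxes with overlap between the threshold in (S) and $\tau/4$, Corollary 9 gives convergence, but we have not obtained a rate. We do not claim a lower bound for the number of GMRES iterations.

## References

[1] B. Beckermann and M. Crouzeix, Faber polynomials of matrices for non-convex sets, arXiv:1310.1356.

[2] X.-C. Cai and M. Sarkis, A restricted additive Schwarz preconditioner for general sparse linear systems, *SIAM J. Sci. Comput.* 21 (1999), 792–797.

[3] V. Dolean, P. Jolivet, F. Nataf and P.-H. Tournier, A guided tour of modern domain decomposition: from Schwarz iterations to robust preconditioners and HPC implementations, arXiv:2605.24982.

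[4] M. Dryja and O. B. Widlund, Domain decomposition algorithms with small overlap, *SIAM J. Sci. Comput.* 15 (1994), 604–620.

[5] E. Efstathiou and M. J. Gander, Why restricted additive Schwarz converges faster than additive Schwarz, *BIT* 43 (2003), 945–959.

[6] M. Embree, How descriptive are GMRES convergence bounds?, arXiv:2209.01231.

[7] J. A. Fill, Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process, *Ann. Appl. Probab.* 1 (1991), 62–87.

[8] A. Frommer and D. B. Szyld, An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms, *SIAM J. Numer. Anal.* 39 (2001), 463–479.

[9] J. Galvis, On condition numbers of symmetric and nonsymmetric domain decomposition methods, arXiv:1905.12800.

[10] M. J. Gander and H. Zhang, Schwarz methods by domain truncation, arXiv:2207.09791.

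[11] O. A. Krzysik, B. S. Southworth and H. Al Daas, Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids, arXiv:2606.18404.

[12] P.-L. Lions, On the Schwarz alternating method II: stochastic interpretation and order properties, in *Domain Decomposition Methods*, SIAM, 1989, 47–70.

[13] M. Sarkis and M. Dryja, Convergence bounds for one-dimensional ASH and RAS, in *Domain Decomposition Methods in Science and Engineering XXVI*, Springer.

[14] A. Strehlow, C. Ma and R. Scheichl, Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces, arXiv:2408.16282.

[15] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
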